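\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{claim}{Claim}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\e}{\varepsilon}
\newcommand{\cA}{{\cal A}}
\newcommand{\cB}{{\cal B}}
\newcommand{\cC}{{\cal C}}
\newcommand{\cF}{{\cal F}}
\newcommand{\cH}{{\cal H}}
\newcommand{\cN}{{\cal N}}
\newcommand{\cV}{{\cal V}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\one}{{\bf 1}}
\newcommand{\val}{{\rm val}}

\begin{document}
\title{On the Capacity Advantage of a Single Channel Use}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much a finite-alphabet memoryless network can gain from one use, at a prearranged time in the block, of a fixed finite multi-terminal channel $\rho$. Under average error, the supremum over networks of the ratio of assisted to unassisted capacity is exactly $1/\omega(\rho)$. Here $\omega(\rho)$ is the probability, under the worst input distribution, with which non-communicating terminals can produce an output that $\rho$ might have produced. For a point-to-point channel the ratio is its fractional packing number. The channel need not carry information: two EPR pairs, measured once, increase the capacity of a suitable classical network, while a fixed finite set of measurements on one pair never does. We also show that one use of $\rho$ is as valuable as one use of $\sigma$ in every network if and only if $\rho$ can be locally processed so as to produce only outputs that are possible for $\sigma$.
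\end{abstract}

\section{Introduction}

The {\em edge removal problem} \cite{HEJ,JEH} asks how far the capacity region of a network can move when one link is deleted. One might expect a resource of vanishing rate to have vanishing value. Under maximal error this is false for memoryless networks \cite{NEL}, and Langberg and Effros \cite{LE} show that it fails even for a link that carries one bit during the entire block. They leave average error open. Under that criterion, a sublinear number of bits from a cooperation facilitator cannot raise the sum-capacity of a discrete multiple access channel \cite{NLE}. Kosut and Kliewer \cite{KK} relate statements of this kind to strong converses.

A noiseless bit is only one of many resources that can be added to a network. A good deal is known about resources that are available at every time step. An independent point-to-point channel of positive capacity is worth exactly its Shannon capacity in any network \cite{KEM}. Entanglement and non-signaling boxes, which carry no information, can enlarge the capacity regions of classical networks \cite{QS,LALS,YJ,MP}; in these works the assistance is not limited to a fixed amount for the whole block.

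In this work we consider an arbitrary finite multi-terminal channel $\rho$, which we call a {\em device}, that may be used just once. We ask which devices can increase capacity, by how much, and when one device can stand in for another. We answer all three questions, for devices that do not depend on the blocklength and are used at a time fixed by the code.

The answers do not involve mutual information. They depend only on which outputs of $\rho$ are possible. Let $\omega(\rho)$ be the worst-case probability with which isolated terminals can produce a possible output. Theorem~\ref{the:main} shows that one use of $\rho$ multiplies the average-error capacity of any memoryless network by at most $1/\omega(\rho)$, and that networks with one source and one receiver come arbitrarily close to this factor. For the noiseless bit the factor is 2, which answers the average-error question of \cite{LE}. For Shannon's pentagon channel it is $5/2$. For any fixed number of parallel uses of a binary symmetric channel, however slight the noise, it is 1. For a Popescu--Rohrlich box it is $4/3$, although that box cannot convey any message. Theorem~\ref{the:order} gives the single-use counterpart of network equivalence \cite{KEM}: capacities order devices by zero-error simulation, and $\e$-capacities order them by exact simulation, that is, by the multi-terminal form of Shannon's channel inclusion \cite{Sh58}.

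It is observed in \cite{LE} that one bit easily helps over a channel whose state is drawn once and then frozen. Our construction makes a memoryless network behave in this way. The receiver sits behind a gate that opens when a group of nodes wins a game. If the questions of the game stay the same throughout the block, then a single win keeps the gate open. However, a memoryless gate cannot remember questions, so the nodes must supply them, and the nodes would prefer easy ones. The main step is a pair of channels that lets two nodes present the same random bit to the gate at every time step, but does not let them choose that bit. In this way any game with independent questions can be built into a network (Theorem~\ref{the:game}). A second step removes the need for independence.

Several ingredients are borrowed. Channels gated by a game appear in \cite{QS,LALS}. Bounding a correlation by making copies of its parties is the shareability argument of \cite{MAG}, and the parity obstruction we use is that of \cite{CHSH}. Devoting one coordinate to each forbidden configuration follows Hodkinson and Otto \cite{HO}. We were guided by the non-signaling strategies of Holmgren and Yang \cite{HY}, in which many games are won or lost together, and by the nested boxes of \cite{IC}. The second step uses the information checking of Rabin and Ben-Or \cite{RB}. Our upper bound extends the guessing argument of \cite[Lemma~6]{KK}, and channel inclusion is characterized through games in \cite{Nasser}.

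Section~\ref{sec:model} gives the model. Section~\ref{sec:main} states and proves the results.

\section{Model}
\label{sec:model}

We follow \cite{LE}, with a general device in place of the 1-bit channel. All alphabets are finite, logarithms are binary, and $[c]=\{1,\dots,\lfloor c\rfloor\}$.

\subsection{Networks}

A {\em memoryless network} $\cN$ consists of finitely many nodes and a law $p(y|x)$. At each time step every node $i$ supplies an input $x_i$ and then receives an output $y_i$. The outputs are drawn from $p(y|x)$, independently of the past.

A {\em device} with $m$ ports is a conditional distribution $\rho(b|a)$, where $a\in\cA=\prod_{j\in[m]}\cA_j$ and $b\in\cB=\prod_{j\in[m]}\cB_j$. An alphabet of size one stands for a missing input or output. The possible outputs on input $a$ are
\[
S_\rho(a)=\{b:\rho(b|a)>0\}.
\]
Suppose that a node of $\cN$ is designated for each port. In the network $\cN+\rho$ these nodes use $\rho$ during one time step $\tau$, alongside $p(y|x)$ and with independent noise. The 1-bit channel is the two-port device that copies a bit from the first port to the second. For a device $\nu$, we write $\cN\times\nu$ for the memoryless network in which $\nu$ is available at {\em every} time step.

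\subsection{Codes}

In a code of blocklength $n$ and rate vector $R$, node $i$ holds a message uniform on $[2^{nR_i}]$, which is demanded by a given set of other nodes. The messages are independent. The code fixes the activation time $\tau\in[n]$. Each input of a node, to the network or to the device, is a function of its message and of its outputs at earlier time steps. After time $n$, each node estimates the messages it demands from its own message and outputs.

The {\em average error} is the probability that some estimate is wrong. The {\em maximal error} is the largest conditional probability of this event given the messages.

\subsection{Capacities}

\begin{definition}[Capacity regions]
For $\e\in[0,1)$, the region $\cC_\e$ is the closure of the rate vectors that admit codes of average error at most $\e$ for all large $n$. The region $\cC$ is the closure of the rate vectors that admit such codes for every $\e>0$. The region $\cC_{\max}$ is defined like $\cC$, with maximal error.
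\end{definition}

Thus $\cC_0$ is the zero-error region, and $\cC_0\subseteq\cC_{\max}\subseteq\cC\subseteq\cC_\e$ for $\e>0$. When there is a single message, we write $C_0$, $C$ and $C_\e$ for the largest rates.

\begin{definition}[Capacity advantage]
The {\em advantage} $\Gamma(\rho)$ is the infimum of all $\gamma$ such that $\cC(\cN+\rho)\subseteq\gamma\,\cC(\cN)$ for every memoryless network $\cN$ and every designation of nodes.
\end{definition}

\subsection{Remarks}

Call a map $f:\cA\to\cB$ {\em local} if $f(a)=(f_1(a_1),\dots,f_m(a_m))$. The quantity that governs our results is
\begin{equation}
\omega(\rho)=\min_{\pi}\ \max_{f\ {\rm local}}\ \Pr_{a\sim\pi}\big[f(a)\in S_\rho(a)\big],
\label{eq:omega}
\end{equation}
where $\pi$ ranges over all distributions on $\cA$. Guessing gives $\omega(\rho)\ge1/|\cB|$. Taking $\pi$ uniform shows that $\omega(\rho)=1$ if and only if one local map produces a possible output on every input. For non-signaling devices, $\omega(\rho)<1$ is the property called strong contextuality in \cite{AB}.

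A {\em local processing} of $\rho$ is a device obtained as follows. Each port applies a function to its input and feeds the result to $\rho$. It then outputs a function of its input and of the symbol returned by $\rho$. For given alphabets, $\rho$ has finitely many local processings.

\section{Main results}
\label{sec:main}

Our first question is how large $\Gamma(\rho)$ is.

\begin{theorem}
\label{the:main}
Every device $\rho$ satisfies $\Gamma(\rho)=1/\omega(\rho)$. More precisely:
\begin{enumerate}
\item[(i)] Every memoryless network $\cN$ satisfies
\[
\omega(\rho)\,\cC(\cN+\rho)\subseteq\cC(\cN).
\]
\item[(ii)] For every $0<\gamma<1/\omega(\rho)$ there is a memoryless network $\cN$, with one source and one receiver, such that
\[
C_0(\cN+\rho)>\gamma\,C(\cN)>0.
\]
\end{enumerate}
\end{theorem}

Part (ii) compares the assisted zero-error capacity with the unassisted average-error capacity. The gain is therefore present under maximal error as well.

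\begin{cor}
\label{cor:main}
\mbox{}
\begin{enumerate}
\item[(a)] For a point-to-point channel $W$, the advantage is the fractional packing number of $W$. It equals 1 if and only if some output is possible for all inputs.
\item[(b)] A Popescu--Rohrlich box has advantage $4/3$.
\item[(c)] Local measurements on two EPR pairs yield a device with advantage at least $9/8$. For an absolute constant $c>0$ and every $k$, local measurements on $2k$ pairs yield a device with advantage at least $2^{ck}$.
\item[(d)] A two-port device in which each input selects a local measurement on one shared EPR pair has advantage 1.
\end{enumerate}
\end{cor}

\begin{IEEEproof}
(a) The receiving port has no input, so
\[
\omega(W)=\min_\pi\max_y\ \pi\{x:W(y|x)>0\}.
\]
Its reciprocal is the fractional packing number \cite{Sh56,CLMW}.

(b) The possible outputs of the box \cite{PR} are the pairs of bits with $b_1\oplus b_2=a_1a_2$. A local map can satisfy any three of these four equations, but not all four. Hence $\omega=3/4$.

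(c) Two EPR pairs win the magic square game with certainty, while local maps win it with probability at most $8/9$ on uniform questions \cite{BBT}. The resulting device thus has $\omega\le8/9$. By the parallel repetition theorem \cite{Raz}, local maps win all of $k$ independent copies with probability at most $2^{-ck}$.

(d) By \cite[Theorem~1]{BMT}, a finite two-player game that is won with certainty by measuring two shared qubits is also won with certainty classically. Apply this to the game with winning condition $b\in S_\rho(a)$.
\end{IEEEproof}

Our second question is when one device can replace another.

\begin{theorem}
\label{the:order}
Let $\rho$ and $\sigma$ be devices with $m$ ports, attached at the same nodes.
\begin{enumerate}
\item[(i)] $\cC(\cN+\sigma)\subseteq\cC(\cN+\rho)$ holds for every memoryless $\cN$ if and only if some local processing $\kappa$ of $\rho$, with the alphabets of $\sigma$, has $S_\kappa(a)\subseteq S_\sigma(a)$ for all $a$. The same is true with $\cC_{\max}$ or $\cC_0$ in place of $\cC$.
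\item[(ii)] $\cC_\e(\cN+\sigma)\subseteq\cC_\e(\cN+\rho)$ holds for every memoryless $\cN$ and every $\e\in(0,1)$ if and only if $\sigma$ is a convex combination of local processings of $\rho$.
\end{enumerate}
\end{theorem}

Both theorems rest on one construction. In a {\em game} $G$, each of $m$ players receives a random question and returns an answer, both from finite sets. The questions are {\em independent}, and a fixed predicate of all questions and answers decides whether the players win.

A {\em $(\rho,\nu)$-strategy} lasts for a fixed finite number of rounds. The players use the device $\nu$ in every round. In at most one round, fixed in advance, they also use $\rho$. A player's inputs and final answer depend only on its question and its earlier outputs. Let $\val(G;\rho,\nu)$ be the supremum of the winning probability. Randomization does not increase this value. We write $\emptyset$ for an absent device.

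\begin{theorem}
\label{the:game}
For every game $G$ with independent questions and every $\delta\in(0,1)$, there are a constant $\Lambda>0$ and a memoryless network $\cN_G$ with one source, one receiver and a node for each player, such that the following holds. Let $\rho$ and $\nu$ be any devices attached at the players, and let $\cN^+=(\cN_G\times\nu)+\rho$.
\begin{enumerate}
\item[(i)] If some $(\rho,\nu)$-strategy loses with probability $\eta$, then for all large $n$ there is a code for $\cN^+$ with rate $(1-\delta)\Lambda$ and maximal error at most $(1+\delta)\eta$.
\item[(ii)] For every $\e\in[0,1)$,
\[
C_\e(\cN^+)\le\frac{\val(G;\rho,\nu)+\delta}{1-\e}\,\Lambda .
\]
\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem~\ref{the:game}: the network}

We may assume that every question is uniform on $\{0,1\}^k$. Indeed, let $\mu$ be the product law of the questions. For large $k$, each question can be generated from $k$ fair bits in such a way that the resulting joint law $\mu'$ satisfies $\mu'\le(1+\delta/2)\mu$ pointwise. Let $G'$ be the game in which the players receive these bits. A strategy for $G$ that loses with probability $\eta$ loses $G'$ with probability at most $(1+\delta/2)\eta$. Conversely, a player of $G$ can privately sample bits consistent with its question, so $\val(G';\rho,\nu)\le(1+\delta/2)\val(G;\rho,\nu)$. The theorem for $G'$ and $\delta/2$ thus implies the theorem for $G$ and $\delta$.

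Choose integers $K\ge4/\delta$, $w\ge2/\delta$ and $L\ge2$, then a real $\lambda\in(0,1)$, and then an integer $d$, so that
\begin{align}
(1+1/L)^{mk}&\le1+\delta/4,\label{eq:L}\\
K^2mk\,(L^2\lambda)^{1/(2L)}&\le\delta/4,\label{eq:lambda}\\
\big(2+\log(1/\lambda)\big)/d&\le\delta/4,\qquad 2^d>L.\label{eq:d}
\end{align}
Set $\Lambda=Kd$ and $U=\Z_{2^d}$. We regard $\{0,1\}$ and $[L]$ as subsets of $U$.

\subsubsection{Certificates}

Consider two nodes $A$ and $B$. A {\em label} is an element of $U^2$. Labels of $A$ are written $\bx=(x,x')$ and labels of $B$ are written $\by=(y,y')$. Let $\cF$ be the set of quadruples $\phi=(\bx_0,\bx_1,\by_0,\by_1)$ such that
\[
x_0\ne x_1,\quad y_0\ne y_1,\quad\mbox{and}\quad(x_0'=x_1'\ \mbox{ or }\ y_0'=y_1').
\]
A {\em token} of $A$ consists of a label and a vector $\alpha_\phi\in\F_2^6$ for each $\phi\in\cF$. A token of $B$ likewise consists of a label and vectors $\beta_\phi\in\F_2^6$.

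Let $\one$ be the all-ones vector. Tokens with labels $\bx$ and $\by$ {\em match} if $\alpha_\phi+\beta_\phi+st\one$ has Hamming weight 1 for all $\phi=(\bx_0,\bx_1,\by_0,\by_1)\in\cF$ and $s,t\in\{0,1\}$ with $\bx=\bx_s$ and $\by=\by_t$. We call a matching pair a {\em certificate for} $(x,y)\to(x',y')$. Certificates preserve distinctness in the following sense.

\begin{claim}
\label{claim:sound}
Suppose that two tokens of $A$, with labels $\bx_0,\bx_1$, both match each of two tokens of $B$, with labels $\by_0,\by_1$. If $x_0\ne x_1$ and $y_0\ne y_1$, then $x_0'\ne x_1'$ and $y_0'\ne y_1'$.
\end{claim}

\begin{IEEEproof}
Otherwise the four labels form some $\phi\in\cF$. Add the four vectors of weight 1 associated with $\phi$. Each token contributes twice, so the sum is $\one$. This is impossible, since $\one$ has weight 6.
\end{IEEEproof}

We next describe how tokens are issued. For bits $s,t,e$, let $P^e_{s,t}$ be the uniform distribution on the pairs $(\alpha,\beta)\in\F_2^6\times\F_2^6$ for which $\alpha+\beta+st\one$ has weight 1 if $e=1$, and weight 3 if $e=0$.

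The distribution $Q^e(\bx,\by)$ produces a pair of tokens with labels $\bx$ and $\by$. Independently for each $\phi=(\bx_0,\bx_1,\by_0,\by_1)\in\cF$, it draws $(\alpha_\phi,\beta_\phi)$ from $P^{e'}_{s,t}$, where
\begin{equation}
\begin{aligned}
s&=1(\bx=\bx_1),\qquad t=1(\by=\by_1),\\
e'&=e\cdot1(\bx\in\{\bx_0,\bx_1\})\cdot1(\by\in\{\by_0,\by_1\}).
\end{aligned}
\label{eq:ste}
\end{equation}
Tokens drawn from $Q^1(\bx,\by)$ always match. The next claim says that tokens can be issued jointly to two copies of $A$ and $L$ copies of $B$, unless this would contradict Claim~\ref{claim:sound}.

\begin{claim}
\label{claim:couple}
Let $\tilde\bx_v$ and $\tilde\by_l$ be labels and let $e_{vl}$ be bits, for $v\in\{0,1\}$ and $l\in[L]$. Suppose that $(\tilde\bx_0,\tilde\bx_1,\tilde\by_l,\tilde\by_{l'})\notin\cF$ whenever $e_{0l}=e_{1l}=e_{0l'}=e_{1l'}=1$. Then there is a joint distribution of two tokens of $A$ and $L$ tokens of $B$ under which each pair $(v,l)$ has law $Q^{e_{vl}}(\tilde\bx_v,\tilde\by_l)$.
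\end{claim}

\begin{IEEEproof}
We treat each $\phi\in\cF$ independently. Let $s_v$, $t_l$ and $e'_{vl}$ be given by (\ref{eq:ste}). Put $c_l=(s_0+s_1)t_l\in\F_2$, and call $l$ {\em full} if $e'_{0l}=e'_{1l}=1$.

All full indices have the same value of $c_l$. Otherwise $s_0\ne s_1$ and $t_l\ne t_{l'}$ for some full $l,l'$. Then $(\tilde\bx_0,\tilde\bx_1,\tilde\by_l,\tilde\by_{l'})$ equals $\phi$ up to exchanging its first two or its last two entries. These exchanges preserve $\cF$, which contradicts the hypothesis. Let $c$ be the common value, with $c=0$ if no index is full.

Set $\alpha_0=000000$ and $\alpha_1=110000+c\one$. The vector $D_l=\alpha_0+\alpha_1+c_l\one$ has weight 2 if $l$ is full, and weight 2 or 4 in any case. A vector of weight 2 is a sum of two vectors of weight 1. Moreover,
\begin{align*}
110000&=001000+111000=101100+011100,\\
111100&=100000+011100=110010+001110.
\end{align*}
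We can therefore write $D_l=E_{0l}+E_{1l}$, where $E_{vl}$ has weight 1 if $e'_{vl}=1$ and weight 3 otherwise. Set $\beta_l=\alpha_0+s_0t_l\one+E_{0l}$. Then
\[
\alpha_v+\beta_l+s_vt_l\one=E_{vl}\qquad\mbox{for all }v,l.
\]
Finally, apply one uniformly random permutation of the six coordinates to all the $\alpha_v$ and $\beta_l$, and add one independent uniform vector to all of them. Each pair $(\alpha_v,\beta_l)$ now has law $P^{e'_{vl}}_{s_v,t_l}$.
\end{IEEEproof}

\subsubsection{Generators}

We connect $A$ and $B$ by channels of two kinds. Whenever a pair of tokens is issued, each node receives only its own token.

In the {\em draw channel}, $A$ inputs $x_0,\dots,x_w\in U$ and $B$ inputs $y_0,\dots,y_w\in U$. The channel picks $x'\in\{0,1\}$ and $y'\in[L]$ uniformly and independently. For each $r\in\{0,\dots,w\}$ it then independently issues tokens from $Q^1((x_r,x'),(y_r,y'))$. These are certificates for $(x_r,y_r)\to(x',y')$.

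In the {\em join channel}, $A$ inputs two tokens with labels of the form $(x,x')$ and $(x',x'')$, and $B$ inputs two tokens with labels of the form $(y,y')$ and $(y',y'')$. Let $e=1$ if the first tokens match and the second tokens match, and let $e=0$ otherwise. The channel issues tokens from $Q^e((x,x''),(y,y''))$. It thus composes two certificates into one.

A {\em generator} is a pair of nodes $A,B$ connected by one draw channel and $w+1$ join channels, which act independently and in parallel.

\begin{claim}
\label{claim:extend}
Given any two inputs of $A$ and any $L$ inputs of $B$ to the channels of a generator, there is a joint distribution of $2+L$ outputs under which each of the $2L$ pairs has the true output law for its pair of inputs.
\end{claim}

\begin{IEEEproof}
It suffices to treat each channel separately.

For the draw channel, assign the two values of $x'$ to the copies of $A$ in a uniformly random order. Independently, assign the $L$ values of $y'$ to the copies of $B$ in a uniformly random order. Each pair sees a uniform $(x',y')$. Different copies of a node get different values, so their labels form no quadruple in $\cF$. Given the two orders, apply Claim~\ref{claim:couple} independently for each $r$.

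For the join channel, suppose that $e_{0l}=e_{1l}=e_{0l'}=e_{1l'}=1$, that the copies of $A$ differ in $x$, and that copies $l,l'$ of $B$ differ in $y$. By Claim~\ref{claim:sound} for the first tokens, they also differ in $x'$ and in $y'$, respectively. By Claim~\ref{claim:sound} for the second tokens, they differ in $x''$ and in $y''$. Hence the output labels satisfy the hypothesis of Claim~\ref{claim:couple}.
\end{IEEEproof}

\subsubsection{The network $\cN_G$}

The network has a source, a receiver, $K$ relays and the $m$ players. It also has a separate generator $(i,i',j,h)$ for all $1\le i<i'\le K$, $j\in[m]$ and $h\in[k]$. At each time step the following channels act independently, and there are no others.

\begin{itemize}
\item {\em The padded link.} The source inputs $X\in(U^w)^K$. The receiver gets $X+Z$, where $Z=(Z_1,\dots,Z_K)$ is uniform on $(U^w)^K$. The pad $Z_i$ is given to relay $i$. In generator $(i,i',j,h)$, node $A$ is given $Z_i$ and node $B$ is given $Z_{i'}$.
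\item {\em The draw and join channels} of each generator.
\item {\em The question links.} Node $A$ of generator $(i,i',j,h)$ has a noiseless binary link to player $j$.
\item {\em The gate.} Relay $i$ inputs $u_i\in U$, each generator node inputs a token, and each player inputs an answer. We say that generator $(i,i',j,h)$ {\em shows} $c\in\{0,1\}$ if its tokens are a certificate for $(u_i,u_{i'})\to(c,y')$ for some $y'$. If every generator shows a bit, let bit $h$ of the question $q_j$ be the XOR of the bits shown by the generators $(\cdot,\cdot,j,h)$. The gate {\em opens} if every generator shows a bit and the answers win $G$ on $q_1,\dots,q_m$. The receiver gets $Y=(u_1,\dots,u_K)$ if the gate opens, and $Y=\bot$ otherwise.
\end{itemize}

This network is memoryless. It does not depend on $\rho$, $\nu$ or the blocklength.

\subsection{Proof of Theorem~\ref{the:game}: the code}

We may take the given strategy to be deterministic. Let it have $n_0$ rounds, and let $T=\lfloor(n-n_0-1)/(w+2)\rfloor$. The source first sends the whole message under the pads. Each generator ties all of its pad symbols to one random bit. The players then play $G$ once, and the pads are passed through the gate.

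\subsubsection{Phase 1 (time steps $1$ to $T+1$)}

The message consists of $T$ elements of $(U^w)^K$, which the source sends at times $1,\dots,T$. Write $Z_{i,s,r}$ for symbol $r\in[w]$ of pad $Z_i$ at time $s$. Consider generator $(i,i',j,h)$ and set $z_0=(0,0)$. At time $s+1$, for $s\in[T]$, it uses its draw channel with
\[
(x_0,y_0)=z_{s-1},\qquad(x_r,y_r)=(Z_{i,s,r},Z_{i',s,r}),\ \ r\in[w].
\]
Let $z_s$ be the pair $(x',y')$ drawn at this step. Each node reads its half of $z_s$ from its tokens. The generator now holds certificates for $z_{s-1}\to z_s$ and for $(Z_{i,s,r},Z_{i',s,r})\to z_s$, $r\in[w]$.

\subsubsection{Phase 2 (time steps $T+2$ to $2T$)}

The generator spends one time step on each of $s=T-1,\dots,1$, in this order. It enters the step with a certificate for $z_s\to z_T$, and joins each of the $w+1$ certificates from draw $s$ with it. This gives the certificate for $z_{s-1}\to z_T$ that the next step needs. At the end of the phase, the generator holds certificates for
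\begin{equation}
(Z_{i,s,r},Z_{i',s,r})\to z_T,\qquad s\in[T],\ r\in[w].
\label{eq:cert}
\end{equation}

\subsubsection{Activation phase (the next $n_0+1$ time steps)}

In each generator, node $A$ sends its half of $z_T$ over its question link. These bits are independent and uniform, whatever the message. The players take XORs as the gate does, and so obtain independent uniform questions. They then run the strategy. This is the only use of $\rho$.

\subsubsection{Phase 3 (the next $wT$ time steps)}

One time step is spent on each pair $(s,r)$. Relay $i$ inputs $Z_{i,s,r}$, each generator inputs its certificate (\ref{eq:cert}), and the players input their answers. The questions and answers are the same at every step. If the players have won, the receiver learns all the pads of the first $T$ time steps and recovers the message.

For every message, the error probability is at most $\eta$. The code carries $wT\Lambda$ bits, and $wT/n\to w/(w+2)>1-\delta$. This proves part (i).

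\subsection{Proof of Theorem~\ref{the:game}: the converse}

Fix any code for $\cN^+$ with message $M$, rate $R$ and average error at most $\e$. Write $\val=\val(G;\rho,\nu)$. The sequence that the receiver gets over the padded link is independent of $M$. Fano's inequality therefore gives
\[
(1-\e)\log\lfloor2^{nR}\rfloor\le1+\sum_{t=1}^nH(Y_t).
\]
It suffices to prove that $H(Y_t)\le(\val+\delta)\Lambda$ for every $t$.

Fix $t$. Let $\zeta_i$ be the sequence of pads $Z_i$ before time $t$, and let $\zeta=(\zeta_1,\dots,\zeta_K)$. The $\zeta_i$ are independent, and the gate input of relay $i$ at time $t$ is a function $u_i(\zeta_i)$. Call a value of $\zeta_i$ {\em light} if the relay inputs the symbol $u_i(\zeta_i)$ at time $t$ with probability at most $\lambda$.

A generator hears only its two pads and its own channels. Given $\zeta$, the generators therefore evolve independently. The conditional probability that generator $g=(i,i',j,h)$ shows $c$ at time $t$ is a function $p_{g,c}(\zeta_i,\zeta_{i'})$. We first prove that, when its pads are light, a generator can rarely favor either bit.

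\begin{claim}
\label{claim:fair}
For $g=(i,i',j,h)$ and $c\in\{0,1\}$, let $E_{g,c}$ be the set of pairs $(\zeta_i,\zeta_{i'})$ of light values with
\[
p_{g,c}(\zeta_i,\zeta_{i'})>\tfrac12(1+1/L).
\]
Then $\Pr(E_{g,c})\le(L^2\lambda)^{1/(2L)}$.
\end{claim}

\begin{IEEEproof}
Take values $\xi_0,\xi_1$ of $\zeta_i$ with $u_i(\xi_0)\ne u_i(\xi_1)$, and values $\theta_1,\dots,\theta_L$ of $\zeta_{i'}$ for which the $u_{i'}(\theta_l)$ are distinct. Run two copies of node $A$ on the pad sequences $\xi_v$, and $L$ copies of node $B$ on the pad sequences $\theta_l$. At each step, every copy computes its inputs from its own past as the code prescribes. All outputs are then drawn jointly according to Claim~\ref{claim:extend}.

Given the entire past of this experiment, the outputs of each pair $(v,l)$ have the true law for that pair's inputs. By induction on time, the pair $(v,l)$ is distributed as the real generator on pads $(\xi_v,\theta_l)$.

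At time $t$, there is at most one $l$ for which both $(0,l)$ and $(1,l)$ show $c$. Indeed, two such indices would give $c\ne c$ by Claim~\ref{claim:sound}. So at most $L+1$ pairs show $c$, and taking expectations gives
\[
\sum_{v,l}p_{g,c}(\xi_v,\theta_l)\le L+1.
\]
In particular, the $2L$ pairs $(\xi_v,\theta_l)$ do not all lie in $E_{g,c}$.

We finish by counting as in \cite{KST}. Draw the $\xi_v$ and $\theta_l$ independently from the laws of $\zeta_i$ and $\zeta_{i'}$. By two applications of Jensen's inequality, all $2L$ pairs lie in $E_{g,c}$ with probability at least $\Pr(E_{g,c})^{2L}$. When this happens, all the values are light and, by the previous paragraph, two values on the same side yield the same symbol. The latter event has probability at most $\big(1+\binom L2\big)\lambda\le L^2\lambda$.
\end{IEEEproof}

Call $\zeta$ {\em exceptional} if some $E_{g,c}$ occurs. There are at most $K^2mk$ pairs $(g,c)$, so by (\ref{eq:lambda}) this has probability at most $\delta/4$.

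\begin{claim}
\label{claim:open}
If $\zeta$ is not exceptional and has at least two light components, then
\[
\Pr(Y_t\ne\bot\mid\zeta)\le\val+\delta/4.
\]
\end{claim}

\begin{IEEEproof}
We condition on $\zeta$ throughout. Let $\zeta_i$ and $\zeta_{i'}$ be light, with $i<i'$. Let $\Omega_j$ be the history up to time $t$ of the generators $(\cdot,\cdot,j,\cdot)$. The $\Omega_j$ are independent. Let $J_j(q_j)$ be the event that all these generators show bits at time $t$ and that the resulting question is $q_j$. This event is determined by $\Omega_j$.

Given the histories of all other generators, $J_j(q_j)$ either is impossible or requires each of the $k$ independent generators $(i,i',j,h)$, $h\in[k]$, to show a prescribed bit. As $\zeta$ is not exceptional,
\begin{equation}
\Pr(J_j(q_j))\le2^{-k}(1+1/L)^k.
\label{eq:dom}
\end{equation}

Consider the following randomized $(\rho,\nu)$-strategy. On question $q_j$, player $j$ privately samples $\Omega_j$ conditioned on $J_j(q_j)$, or without conditioning if that event has probability zero. The sample determines all the bits on its incoming question links. The players then run their encoders for $t-1$ rounds, using $\rho$ if $\tau<t$, and answer with their gate inputs for time $t$. Let $W(q)$ be the probability that this strategy wins on $q=(q_1,\dots,q_m)$.

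Nothing flows from the players to the generators. Hence $W(q)$ equals the probability that the gate opens given $\bigcap_jJ_j(q_j)$, whenever this event has positive probability. By (\ref{eq:dom}),
\begin{align*}
\Pr(Y_t\ne\bot)&=\sum_qW(q)\prod_j\Pr(J_j(q_j))\\
&\le(1+1/L)^{mk}\,\val .
\end{align*}
The claim follows from (\ref{eq:L}).
\end{IEEEproof}

Let $\ell(\zeta)$ be the number of light components of $\zeta$. To describe $Y_t$, we state whether the gate opens and which components are light. If it opens, we also give each $u_i$. This is one of $2^d$ values for a light component, and one of at most $1/\lambda$ values otherwise. Thus
\[
H(Y_t)\le1+K+K\log\tfrac1\lambda+d\,{\mathbb E}\big[\ell(\zeta)1(Y_t\ne\bot)\big].
\]
By Claim~\ref{claim:open} and the bound on exceptional $\zeta$, the expectation is at most
\[
1+K\Pr(Y_t\ne\bot,\ \ell(\zeta)\ge2)\le1+K(\val+\delta/2).
\]
Dividing by $\Lambda=Kd$ and using (\ref{eq:d}) and $K\ge4/\delta$, we get $H(Y_t)/\Lambda\le\val+\delta$. This completes the proof of Theorem~\ref{the:game}.

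\subsection{Proof of Theorem~\ref{the:main}(i)}

A code with small error must work well for every possible output of its device. The following claim makes this precise.

\begin{claim}
\label{claim:replace}
Let a code for $\cN+\sigma$ have average error $\e$, and let $\pi$ be the law of the input to $\sigma$. Let $\sigma_{\min}$ be the least positive value of $\sigma(b|a)$. If $\sigma$ is replaced by a device $\kappa$ with the same alphabets, then the code succeeds with probability at least
\[
\sum_a\pi(a)\,\kappa(S_\sigma(a)\,|\,a)-\e/\sigma_{\min}.
\]
The same holds if all probabilities are conditioned on the messages.
\end{claim}

\begin{IEEEproof}
Let $\Omega$ consist of the messages and all outputs before time $\tau$. It determines the device input $a$. Let $e(\Omega,b)$ be the error probability when the code continues from $\Omega$ with device output $b$. Neither this function nor the law of $\Omega$ depends on the device. We have
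\[
\e\ge\sigma_{\min}\,{\mathbb E}\sum_{b\in S_\sigma(a)}e(\Omega,b).
\]
With $\kappa$, the success probability is at least ${\mathbb E}\sum_{b\in S_\sigma(a)}\big(\kappa(b|a)-e(\Omega,b)\big)$.
\end{IEEEproof}

Let $R$ be achievable on $\cN+\rho$ with vanishing average error, and let $\delta>0$. For large $n$, take a code with error at most $\delta\rho_{\min}$. By (\ref{eq:omega}), some local map produces a possible output with probability at least $\omega(\rho)$ under the input law of this code. The nodes can apply that map themselves. By Claim~\ref{claim:replace}, this gives a code for $\cN$ that succeeds with probability at least $\omega(\rho)-\delta$.

By Fano's inequality, every estimate $\hat M_i$ of a message $M_i$ in the new code satisfies
\[
I(M_i;\hat M_i)\ge(\omega(\rho)-\delta)\log\lfloor2^{nR_i}\rfloor-1.
\]
Repeated runs of this code form a memoryless channel from the messages to the estimates. Over that channel, use independent random outer codebooks with uniform letters, and decode each message while treating the others as noise. By the usual random coding argument, all rates per run below these mutual informations are achieved simultaneously with vanishing average error. Letting $n\to\infty$ and $\delta\to0$ gives $\omega(\rho)R\in\cC(\cN)$.

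\subsection{Proof of Theorem~\ref{the:main}(ii): correlated inputs}

The minimizing $\pi$ in (\ref{eq:omega}) need not be a product distribution, so Theorem~\ref{the:game} does not apply directly. We let a memoryless device $\nu$ supply correlated inputs, and use independent questions to check that the players do not choose among them. The check needs a set of inputs with a transitive symmetry, which we construct first.

Write $\omega=\omega(\rho)$ and fix $\delta\in(0,1)$. By continuity, there is a rational $\pi$ with full support under which every local map produces a possible output with probability at most $\omega+\delta$. Let $N$ be such that $N\pi$ is integral. Let $\cH$ be the set of $m\times N$ arrays in which each $a\in\cA$ occurs exactly $N\pi(a)$ times as a column. Maps $f_j:\cA_j^N\to\cB_j$ {\em succeed} on an array with rows $z_1,\dots,z_m$ and first column $a$ if
\[
(f_1(z_1),\dots,f_m(z_m))\in S_\rho(a).
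\]

\begin{claim}
\label{claim:array}
If $N$ is large enough, then any maps $f_1,\dots,f_m$ succeed on at most an $\omega+2\delta$ fraction of $\cH$.
\end{claim}

\begin{IEEEproof}
Fix the maps. For a multiset $P$ of $N-1$ columns, let $F(a,P)$ be the probability of success when the first column is $a$ and the others are those of $P$ in uniformly random order. The fraction in question is $\sum_a\pi(a)F(a,P_a)$, where $P_a$ is the multiset $N\pi$ with one copy of $a$ removed.

We first show that $F$ is insensitive to small changes of $P$. Let $P'$ be obtained from $P$ by exchanging the row-$j$ entries of two columns. Suppose that the other columns include each element of $\cA$ at least $r\ge1$ times. We claim that
\begin{equation}
|F(a,P)-F(a,P')|\le2|\cB|/r.
\label{eq:swap}
\end{equation}

Write the two columns as $(x,y)$ and $(x',y')$, where $x,x'$ are the entries in row $j$. We may assume $x\ne x'$ and $y\ne y'$, since otherwise $P=P'$. Call the triple of columns $\{(x,y),(x',y'),(x',y')\}$ {\em aligned}, and the triple $\{(x,y'),(x',y),(x',y')\}$ {\em misaligned}. Then $P$ consists of one aligned triple, $r-1$ misaligned triples and a remainder. The multiset $P'$ consists of $r$ misaligned triples and the same remainder.

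To order either multiset at random, first assign random positions to the remainder and to $r$ ordered triples of slots. Let $\xi\in\Z_3^r$ record the slot of $x$ in each triple, and let $\theta\in\Z_3^r$ record the slot of $y$. Choose $(\xi,\theta)$ uniformly among the pairs at Hamming distance $r-1$ for $P$, and at distance $r$ for $P'$. Given the positions, row $j$ depends only on $\xi$ and the other rows depend only on $\theta$. The indicator of success is therefore a sum of $|\cB_j|$ products $g(\xi)g'(\theta)$ of $\{0,1\}$-valued functions.

The operators that average over distance $r$ and over distance $r-1$ are both diagonalized by the characters of $\Z_3^r$. On a character with $s$ nontrivial coordinates, their eigenvalues are
\[
(-\tfrac12)^s\qquad\mbox{and}\qquad(1-\tfrac sr)(-\tfrac12)^s+\tfrac sr(-\tfrac12)^{s-1}.
\]
These differ by $3s2^{-s}/r\le2/r$. By Cauchy--Schwarz, the expectation of each product changes by at most $2/r$. This proves (\ref{eq:swap}).

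We now let isolated terminals with input $a\sim\pi$ imitate $P_a$. They start from a fixed array that lists each element of $\cA$ once. Terminal $j$ deletes the first occurrence of $a_j$ from row $j$ and closes the gap. They append $N\pi(a')-1$ copies of every column $a'$, and order the resulting $N-1$ columns by a shared random permutation. Terminal $j$ then puts $a_j$ in front of its row and applies $f_j$. Let $P_a'$ be the multiset of these $N-1$ columns. The procedure is a mixture of local maps, so
\[
\sum_a\pi(a)F(a,P_a')\le\omega+\delta.
\]

After the deletions, each row of the initial list is a rearrangement of the row obtained by deleting column $a$. Thus at most $m|\cA|$ exchanges turn $P_a'$ into $P_a$, and none of them touches the appended columns. By (\ref{eq:swap}) with $r=N\min_a\pi(a)-1$, we have $|F(a,P_a)-F(a,P_a')|\le2m|\cA||\cB|/r$. This is at most $\delta$ for large $N$.
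\end{IEEEproof}

Fix such an $N$. Let $\cV_j$ be the set of sequences that occur as row $j$ of an array in $\cH$. Let $\F$ be a finite field with $|\F|\ge\sum_j|\cV_j|^2/\delta$.

We define a game $G$ with players $0,1,\dots,m$. The questions $q_0,\dots,q_m$ are independent and uniform on $\F$. Player $j\in[m]$ answers with $(z_j,\alpha_j,b_j)\in\cV_j\times\F\times\cB_j$. Player 0 answers with tables $\beta_j:\cV_j\to\F$, $j\in[m]$. They win if the rows $z_j$ form an array in $\cH$, its first column $a$ satisfies $(b_1,\dots,b_m)\in S_\rho(a)$, and
\begin{equation}
\beta_j(z_j)=\alpha_j+q_0q_j\qquad\mbox{for all }j\in[m].
\label{eq:check}
\end{equation}

The device $\nu$ takes inputs $x_0,\dots,x_m\in\F$. It draws a uniform array $(z_1,\dots,z_m)\in\cH$ and independent uniform $\alpha_1,\dots,\alpha_m\in\F$. Player $j\in[m]$ receives $(z_j,\alpha_j)$. Player 0 receives tables with $\beta_j(z_j)=\alpha_j+x_0x_j$, whose other entries are independent and uniform. The device $\rho$ is attached to players $1,\dots,m$.

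\begin{claim}
\label{claim:corr}
Some $(\rho,\nu)$-strategy always wins $G$, while $\val(G;\emptyset,\nu)\le\omega+3\delta$.
\end{claim}

\begin{IEEEproof}
To win, the players feed their questions to $\nu$, feed the first entries of their rows to $\rho$, and answer with what they have received.

Now fix a deterministic strategy that uses only $\nu$. Run one copy of player 0, and a copy $(j,y)$ of player $j$ for each $j\in[m]$ and $y\in\cV_j$. All copies get independent uniform questions. In each round, let $x_0$ and $x_{j,y}$ be the inputs prescribed by the strategy. Draw a fresh uniform permutation $\psi$ of the $N$ columns and fresh independent uniform elements $\alpha_{j,y}\in\F$. Give $(\psi y,\alpha_{j,y})$ to copy $(j,y)$, and give player 0 the tables defined by
\[
\beta_j(\psi y)=\alpha_{j,y}+x_0x_{j,y},\qquad y\in\cV_j.
\]
Each array $(y_1,\dots,y_m)\in\cH$ defines a {\em team}, made of player 0 and the copies $(j,y_j)$. Column permutations act transitively on $\cH$. Given the past, the outputs of each team therefore have the law of $\nu$ on that team's inputs. So every team wins with the same probability as the real players.

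Call a copy {\em consistent} if its question and final answer satisfy (\ref{eq:check}) with the final answer of player 0. Suppose that two consistent copies of player $j$ name the same row. Their questions $q,q'$ and their answered field elements $\alpha,\alpha'$ then satisfy
\[
\alpha-\alpha'=q_0(q'-q).
\]
The outputs of the copies $(j,y)$ do not depend on any input, so $(q,q',\alpha,\alpha')$ is independent of $q_0$. Also, $q=q'$ with probability $1/|\F|$. The displayed equation thus has probability at most $2/|\F|$. By a union bound, with probability at least $1-\delta$ no two consistent copies of any player name the same row.

On this event, let $f_j(z)$ be the answer $b_j$ of the consistent copy of player $j$ that names $z$, and let it be arbitrary if there is none. Distinct winning teams name distinct arrays of $\cH$, and the maps $f_j$ succeed on each of these arrays. By Claim~\ref{claim:array}, at most an $\omega+2\delta$ fraction of the teams win. Taking expectations proves the claim.
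\end{IEEEproof}

\subsection{Putting it all together}

Apply Theorem~\ref{the:game} to this game and set $\cN=\cN_G\times\nu$. This is a memoryless network with one source and one receiver. By Claim~\ref{claim:corr},
\[
C_0(\cN+\rho)\ge(1-\delta)\Lambda,\qquad C(\cN)\le(\omega+4\delta)\Lambda.
\]
Theorem~\ref{the:main}(i) gives $C(\cN)>0$. Since $(1-\delta)/(\omega+4\delta)\to1/\omega$ as $\delta\to0$, the proof of Theorem~\ref{the:main} is complete.

\subsection{Proof of Theorem~\ref{the:order}}

In this proof $\nu$ is absent, so a deterministic strategy amounts to a local processing of $\rho$. We write $\cA$ for the input alphabet of $\sigma$, and take all local processings to have the alphabets of $\sigma$.

(i) Suppose that $\kappa$ is as in the statement. The nodes can implement $\kappa$ with one use of $\rho$. By Claim~\ref{claim:replace}, replacing $\sigma$ by $\kappa$ multiplies the error probability for each message tuple by at most $1/\sigma_{\min}$. This gives the inclusion for $\cC$, $\cC_{\max}$ and $\cC_0$.

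Suppose that no such $\kappa$ exists. Let $G$ be the game with uniform question $a\in\cA$ and winning condition $b\in S_\sigma(a)$. One use of $\sigma$ always wins. Each of the finitely many local processings of $\rho$ sometimes loses, so $v=\val(G;\rho,\emptyset)<1$. Theorem~\ref{the:game} with $\delta<(1-v)/2$ gives
\[
C_0(\cN_G+\sigma)\ge(1-\delta)\Lambda>(v+\delta)\Lambda\ge C(\cN_G+\rho).
\]
The inclusion therefore fails under all three criteria.

(ii) The average error of a code is an affine function of its device. If $\sigma$ is a convex combination of local processings of $\rho$, then for each code one of them does at least as well as $\sigma$. This gives the inclusion.

Otherwise, a linear functional with rational coefficients strictly separates $\sigma$ from all local processings $\kappa$ of $\rho$. Adding a constant to every coefficient changes the value of all devices equally. After shifting and scaling, we thus have integers $c(a,b)\in\{0,\dots,D\}$ with
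\[
\sum_{a,b}c(a,b)\sigma(b|a)>\sum_{a,b}c(a,b)\kappa(b|a)\qquad\mbox{for all }\kappa.
\]
Let $G$ have a uniform question $a\in\cA$ and answer $b$, together with one more player who has no answer and whose question $r$ is uniform on $[D]$. The players win if $r\le c(a,b)$. One use of $\sigma$ wins with some probability $s$ larger than $v=\val(G;\rho,\emptyset)$.

Choose $\e$ with $v<1-\e<s$. Then choose $\delta$ so small that $(1+\delta)(1-s)\le\e$ and $(v+\delta)/(1-\e)<1-\delta$. Theorem~\ref{the:game} gives
\[
C_\e(\cN_G+\sigma)\ge(1-\delta)\Lambda>C_\e(\cN_G+\rho),
\]
so the inclusion fails.

\section{Conclusions}

We have determined the extent to which one use of a fixed finite device can increase the average-error capacity of a finite-alphabet memoryless network. The supremum of the gain is $1/\omega(\rho)$. A device therefore helps somewhere exactly when no local map always produces one of its possible outputs, whether or not the device can carry information. We have also determined when one device is as useful as another in every such network.

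Our networks are noisy, have very large alphabets, and depend on the device and on how closely the bound is approached. We have not shown that a single network attains the bound. Our converse also relies on the absence of any communication between certain nodes. It would be interesting to know whether a fixed amount of entanglement can increase the capacity of a network in which every node can reach every other at positive rate, or of a network of noiseless links.

\end{document}
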